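# Ground Consistent Query Answering under Cardinality-Based Repairs: A Dichotomy for Denials with Two Deletable Atoms and Local Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent query answering (CQA) under cardinality-based repairs is $P^{NP(\log n)}$-complete for some denial constraints and tractable for others. We locate the border for all finite sets of denials that have at most two atoms over deletable relations and only *local* comparisons. A local comparison relates a variable to a constant, or tests two variables of one atom with $=$ or $\neq$. Arities, self-joins, cyclic joins and atoms over non-deletable relations are unrestricted. For every such set, either a linear program of polynomial size gives the exact weight of an optimal repair and ground CQA is in PTIME, or CQA is $P^{NP(\log n)}$-complete for a fixed ground atom. In the second case the weighted problem is $P^{NP}$-complete. It is decidable which case holds. For two-atom denials over deletable relations, the hard case is characterized by one kind of odd cycle. Functional dependencies are covered when their right-hand sides have finite ranges.

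## 1 Introduction

A database that violates its integrity constraints can still be queried meaningfully. Following Arenas, Bertossi and Chomicki [1], an answer is *consistent* when it holds in every repair of the database. Under denial constraints a repair is obtained by deleting tuples, and a *cardinality-based repair* (C-repair) deletes as few as possible.

Lopatenko and Bertossi [16] proved that CQA under this semantics is $P^{NP(\log n)}$-complete in data complexity, already for ground atoms. They also placed the weighted version in $P^{NP}$. Their lower bound uses one particular denial, which forbids two vertices joined by an edge, and the edge relation is padded so that no repair touches it. This leaves open which other sets of constraints are hard. The answer is not monotone in the constraints.

**Example 1.** Consider the six denials that forbid the following pairs:

$$P_1(x)\wedge R(x,y),\qquad P_2(y)\wedge R(x,y),\qquad R(x,y)\wedge W(x,y,z),$$
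$$P_1(x)\wedge W(x,y,z),\qquad P_2(y)\wedge W(x,y,z),\qquad P_3(z)\wedge W(x,y,z).$$

Ground CQA is in PTIME for this set. If the fourth denial is dropped, it becomes $P^{NP(\log n)}$-complete. □

**Example 2.** Consider $R(X,Y,Z)$ with the functional dependencies (FDs) $X\to Z$ and $Y\to Z$. Ground CQA is in PTIME if $Z$ ranges over two given values. It is $P^{NP(\log n)}$-complete if $Z$ ranges over three. □

We classify all finite sets of denials with local comparisons in which at most two atoms can be deleted. The remaining atoms refer to *fixed* relations, such as master data or the edge relation above. In Section 3 we associate with each set a graph that does not depend on the data. If this graph is bipartite, one explicit linear program is exact on every weighted instance. Otherwise the conflict graphs contain subdivisions of all graphs of degree at most three, and CQA is $P^{NP(\log n)}$-complete even without weights. So there are no intermediate cases, and weights do not move the border.

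In Section 4 we give a simple form of the criterion for two-atom denials, and apply the dichotomy to FDs with finite ranges and to ontologies. In Section 5 we turn to the incremental setting of [16]. Under the Exponential Time Hypothesis, we determine for which of our constraints an exponential dependence on the number of updates is necessary.

Two earlier lines of work classify the cost of computing a C-repair. Livshits, Kimelfeld and Roy [15] gave a dichotomy for FDs over infinite domains. Their class and ours are incomparable.

For denials without comparisons, the number of deleted tuples is known as the *resilience* of a union of conjunctive queries. Dichotomies are known for a single self-join-free query [7, 17] and for certain single queries with a self-join [8]. Under bag semantics they are also known for unions of incidence-acyclic queries [5] and for unions over one binary relation [4]. None of these classes contains the constraints of Example 1. Our theorem settles resilience, under both set and bag semantics, for all unions of conjunctive queries with at most two endogenous atoms per disjunct.

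Several ingredients come from elsewhere. Treating resilience as valued constraint satisfaction is due to Bodirsky, Semanišinová and Lutz [5]. Makhija and Gatterbauer [17] proposed solving all its tractable cases by linear programming. Recording fragments of forbidden patterns on bounded sets of values is familiar from [3, 10]. Kolmogorov and Živný [13] obtained tractability from a two-colouring of pairs of labels. The last step of our tractability proof is a theorem of Kolmogorov, Krokhin and Rolínek [12], and the hardness proof uses Poljak's subdivisions [18]. What is new is a colouring that depends on the surrounding join values, and the conversion of every obstruction to it into an unweighted database.

All complexity statements refer to data complexity. We do not classify denials with three deletable atoms, or with an inequality linking two atoms. In particular, FDs with infinite right-hand ranges lie outside our class.

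## 2 Preliminaries

Values are rational numbers. Each relation of the schema is either *fixed* or *soft* (deletable), and so are the atoms and tuples over it. An instance $D$ is a finite set of tuples, and $E$ denotes its fixed part. The schema may have no fixed relations.

**Definition 1.** A denial $\forall\bar x\,\neg(A_1\wedge\dots\wedge A_j\wedge\gamma)$ is *pairwise* if one or two of its atoms are soft, and $\gamma$ is a conjunction of *local* comparisons. These are:

- comparisons of a variable with a constant by $=,\neq,<,\le,>$ or $\ge$;
- comparisons $x=y$ and $x\neq y$, where $x$ and $y$ occur together in some atom. □

Throughout, $\Sigma$ is a finite set of pairwise denials. We attach each comparison to an atom containing its variables. A *match* of a set of atoms in an instance is an assignment that sends these atoms to tuples of the instance and satisfies the attached comparisons.

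**Definition 2.** Let the soft tuples of $D$ have positive integer weights, written in binary. A *weighted C-repair* is a set $E\cup I\subseteq D$ that satisfies $\Sigma$ and whose soft part $I$ has maximum weight. When all weights are $1$, it is a *C-repair*. A *ground query* is a Boolean combination of ground atoms. *CQA* asks whether the query holds in all repairs. □

A soft tuple $t$ for which $E\cup\{t\}$ violates $\Sigma$ is in no repair, and we assume that such tuples have been removed. Two soft tuples $s,t$ *conflict* if $E\cup\{s,t\}$ violates $\Sigma$. Repairs correspond to the maximum-weight independent sets of the resulting *conflict graph*.

Let $K$ be the set of constants in $\Sigma$. Let $k$ bound the arities and the number of variables in a denial. The *support* $\operatorname{supp}(t)$ is the set of values of $t$ outside $K$. The constants divide the remaining values into finitely many open intervals. A *symmetry* is a permutation of the values that fixes every constant and preserves every such interval. It need not preserve the order. Symmetries preserve matches.

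## 3 A Dichotomy for CQA under the C-Repair Semantics

### 3.1 Ports and positions

We first describe how a soft tuple can take part in a violation, as seen from a few values.

A *port* is a triple $\pi=(\varphi,J,\theta)$. Here $\varphi\in\Sigma$ has two soft atoms, and $J$ is a set of atoms of $\varphi$ containing exactly one of them. The map $\theta$ assigns values to the *boundary* variables, those occurring both in $J$ and outside $J$. The *opposite* port $\bar\pi$ has the complementary set of atoms and the same $\theta$. A set of ports is *conflict-free* if it contains no opposite pair.

For a soft tuple $t$, let $\Pi(t)$ be the set of ports $(\varphi,J,\theta)$ such that $\theta$ extends to a match of $J$ in $E\cup\{t\}$. For a two-atom denial, a port is just one side of the join together with a value of the join key.

A *piece* is a set of fixed atoms of a denial together with values for some of their variables. It is *true* if these values extend to a match in $E$. The support of a port or piece is the set of its values outside $K$. It is *over* $S$ if its support is contained in $S$. For a set $X$ of ports or pieces, $X|S$ denotes those over $S$. The *profile* of $E$ on $S$ is the set of true pieces over $S$.

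For ports $\pi=(\varphi,J,\theta)$ and $\sigma=(\varphi,J',\theta')$, write $\pi\vdash\sigma$ if $J\subseteq J'$ and some common extension of $\theta$ and $\theta'$ matches $J'\setminus J$ in $E$. Among ports over $S$, this relation is determined by the profile on $S$. Put
$$\operatorname{cl}(X)=\{\sigma:\pi\vdash\sigma\text{ for some }\pi\in X\},$$
and call $X$ *closed* if $\operatorname{cl}(X)=X$.

**Lemma 1.**
(a) Each $\Pi(t)$ is conflict-free. Tuples $s,t$ conflict iff $\pi\in\Pi(s)$ and $\bar\pi\in\Pi(t)$ for some $\pi$.
(b) The relation $\vdash$ is reflexive and transitive, and $\pi\vdash\sigma$ iff $\bar\sigma\vdash\bar\pi$.
(c) $\Pi(t)=\operatorname{cl}(\Pi(t)|\operatorname{supp}(t))$. □

The next notion is a local view of two consistent subinstances and of one tuple in the first.

**Definition 3.** A *position* is a tuple $(S,\Phi,\Gamma,A,B)$ with the following properties.

- $S$ is a set of at most $2k$ values outside $K$.
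- There is a consistent instance with exactly one soft tuple $t$ whose profile on $S$ is $\Phi$ and in which $\Pi(t)|S=\Gamma$. We say that this instance *realizes* the position.
- $A$ and $B$ are conflict-free sets of ports over $S$, and $\Gamma\subseteq A$. Both are closed under $\vdash$ among the ports over $S$, as determined by $\Phi$.

Positions $(S,\Phi,\Gamma,A,B)$ and $(S',\Phi',\Gamma',A',B')$ are *adjacent* if there is $\pi\in\Gamma$ with $\bar\pi\in\Gamma'$ such that, for $T=\operatorname{supp}(\pi)$,
$$\Phi|T=\Phi'|T,\qquad A|T=B'|T,\qquad B|T=A'|T .$$
The set $\Sigma$ is *balanced* if the graph of all positions is bipartite. □

This graph is infinite, but it is finite up to symmetry.

**Proposition 1.** It is decidable whether a finite set of pairwise denials is balanced. □

### 3.2 Balanced constraints

Fix a weighted instance $D$, and let $V$ be the set of its values outside $K$. In this subsection all ports are over $V$. A *bag* is a subset of $V$ of size at most $k$.

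The *traces* form the smallest family that contains $\Pi(t)$ for every soft $t\in D$, and contains $\operatorname{cl}(\Gamma|T)$ whenever it contains $\Gamma$ and $T$ is a bag. The second operation describes a copy of a tuple in which all values outside $T$ have been replaced by new ones. A *state* is a conflict-free union of traces. A *label* of a bag $S$ is a conflict-free union of sets $\Gamma|S$, where the $\Gamma$ are traces. Empty unions are allowed.

**Lemma 2.**
(a) The traces and the labels of all bags can be computed in polynomial time.
(b) If $X$ is a label of $S$, then $\operatorname{cl}(X)$ is a state and $\operatorname{cl}(X)|S=X$.
(c) For every trace $\Gamma$ there is a consistent instance with one soft tuple $t'$ that has the same profile on $V$ as $E$, and in which $\Pi(t')|V=\Gamma$. □

**Definition 4.** The linear program $\mathrm{LP}(D)$ chooses a probability distribution $\mu_S$ on the labels of each bag $S$. For $T\subseteq S$, the image of $\mu_S$ under $X\mapsto X|T$ must equal $\mu_T$. The program minimizes
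$$\sum_{t\text{ soft}} w(t)\cdot\mu_{\operatorname{supp}(t)}\big\{X:\ \Pi(t)|\operatorname{supp}(t)\not\subseteq X\big\}.\qquad\square$$

Balance lets us recombine two states without losing any tuple. The recombination treats its two arguments alike, and it can be carried out separately on every bag.

**Lemma 3.** If $\Sigma$ is balanced, there are commutative binary operations $f_0,f_1$ on states with the following properties.
(a) $f_i(A,B)|S$ depends only on $A|S$ and $B|S$.
(b) A trace contained in $A$ or in $B$ is contained in $f_0(A,B)$ or in $f_1(A,B)$. A trace contained in both $A$ and $B$ is contained in both. □

**Proposition 2.** If $\Sigma$ is balanced, then for every weighted instance $D$ the optimum of $\mathrm{LP}(D)$ equals the weight deleted by a weighted C-repair. □

### 3.3 Unbalanced constraints

An odd cycle of positions need not occur inside any one instance. We use it as a pattern for gluing many small instances together. An *even subdivision* of a graph replaces each edge by a path with an even number of inner vertices.

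**Lemma 4.** Let $\Sigma$ be unbalanced. There is a soft tuple $t^*$ with the following property. Given a graph $F$ with all degrees between $1$ and $3$, one can construct in polynomial time an instance with $O(|F|)$ tuples whose conflict graph is an even subdivision of $F$. Any one prescribed vertex of degree $1$ can be made to correspond to $t^*$. □

**Proposition 3.** If $\Sigma$ is unbalanced, then computing the size of a C-repair is NP-hard. CQA for the ground atom $t^*$ is $P^{NP(\log n)}$-hard under C-repairs, and $P^{NP}$-hard under weighted C-repairs. □

Together, these results give the classification.

**Theorem 1.** Let $\Sigma$ be a finite set of denials, each with one or two soft atoms and only local comparisons.

1. If $\Sigma$ is balanced, a weighted C-repair can be computed in polynomial time. CQA is in PTIME for every ground query, with or without weights.
2. Otherwise, computing the size of a C-repair is NP-hard. For some ground atom, CQA is $P^{NP(\log n)}$-complete under C-repairs and $P^{NP}$-complete under weighted C-repairs.

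It is decidable which case holds. □

## 4 The Dichotomy for Two-Atom Denials

In this section all relations are soft, so every pairwise denial has at most two atoms. Positions can then be eliminated from the criterion.

**Definition 5.** A chordless cycle of a conflict graph, possibly a triangle, is *anchored* if two of its tuples have opposite ports whose support is contained in the support of every tuple of the cycle. Otherwise it is *free*. □

Thus a cycle is anchored when the join key of one of its conflicts is shared by the whole cycle.

**Theorem 2.** A finite set of pairwise denials over soft relations is balanced iff none of its conflict graphs contains a free odd cycle. □

**Example 3.** (Example 1 continued) Order conflicting tuples by arity. With all six denials this order is transitive, so the only chordless odd cycles are triangles. Each consists of $R(a,b)$, $W(a,b,c)$ and either $P_1(a)$ or $P_2(b)$, and is anchored at $a$ or $b$. Without the fourth denial,
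$$P_1(a),\ R(a,b),\ W(a,b,c),\ P_3(c),\ W(a',b',c),\ P_2(b'),\ R(a,b')$$
is a free cycle of length seven. □

**Example 4.** Balanced constraints need not have perfect conflict graphs. Forbid $P_i(x)\wedge P_{i+1}(x)$ for $i$ modulo $5$, and also $P_0(x)\wedge R(x,y)$ and $P_0(y)\wedge R(x,y)$. The odd cycles are the pentagons $P_0(a),\dots,P_4(a)$, and they are anchored. □

An FD whose right-hand attribute has a given finite range can be written with one two-atom denial for each pair of distinct values. The range itself is enforced by a one-atom denial.

**Corollary 1.** Theorems 1 and 2 apply to every set of FDs whose right-hand attributes have given finite ranges, also in combination with exclusion dependencies. □

**Example 5.** (Example 2 continued) With two values for $Z$, every conflict graph is bipartite. With three,
$$R(a,b,0),\ R(a,b',1),\ R(a',b',2),\ R(a',b,0),\ R(a'',b,1)$$
is a free odd cycle. □

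Cardinality-based repairs have also been studied for ontologies, with bounds for a whole ontology language [2]. Under linear tuple-generating dependencies, a conjunctive query can be rewritten into a finite union of conjunctive queries, none with more atoms than the original [9]. The same holds in DL-Lite$_{\mathcal R}$ [6]. Rewriting the negative constraints gives a classification of individual ontologies.

**Corollary 2.** Fix a DL-Lite$_{\mathcal R}$ ontology, or a finite set of linear tuple-generating dependencies and of negative constraints with at most two atoms. Deciding whether a given fact belongs to all maximum-cardinality consistent subsets of the data is either in PTIME or $P^{NP(\log n)}$-complete. It is decidable which case holds. □

## 5 Incremental Complexity

In incremental CQA [16], a consistent instance of size $n$ receives $m$ updates, which we take to concern soft tuples. The inserted or changed tuples cover all edges of the conflict graph. As observed in [16], CQA for ground atoms can therefore be solved in time $2^{O(m)}n^{O(1)}$.

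**Corollary 3.** Let $\Sigma$ be a finite set of pairwise denials. If $\Sigma$ is balanced, incremental CQA for ground queries under C-repairs takes time polynomial in $n+m$. Otherwise, assuming the Exponential Time Hypothesis, it cannot be solved in time $2^{o(m)}n^{O(1)}$, even for one fixed ground atom. □

## 6 Conclusions

For pairwise denials, the hardness found by Lopatenko and Bertossi has a single source, an odd cycle of positions. When there is no such cycle, a linear program computes optimal repairs and decides ground CQA.

Two extensions remain open. The first is to comparisons that link two atoms, which would give a common generalization of Theorem 1 and the dichotomy for FDs [15]. Both halves of our proof use the fact that replacing shared values by new ones creates no violation, and an inequality between two atoms destroys this property. The second is to denials with three soft atoms, where conflicts form a hypergraph.

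## References

1. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.
2. M. Bienvenu, C. Bourgaux, F. Goasdoué. Querying inconsistent description logic knowledge bases under preferred repair semantics. *AAAI*, 2014.
3. M. Bodirsky, A. Mottet. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. *LICS*, 2016.
4. M. Bodirsky, Ž. Semanišinová. The complexity of resilience for digraph queries. Preprint, 2026.
5. M. Bodirsky, Ž. Semanišinová, C. Lutz. The complexity of resilience problems via valued constraint satisfaction problems. *LICS*, 2024.
6. D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: the DL-Lite family. *J. Automated Reasoning* 39(3), 2007.
7. C. Freire, W. Gatterbauer, N. Immerman, A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. *PVLDB* 9(3), 2015.
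8. C. Freire, W. Gatterbauer, N. Immerman, A. Meliou. New results for the complexity of resilience for binary conjunctive queries with self-joins. *PODS*, 2020.
9. G. Gottlob, G. Orsi, A. Pieris. Query rewriting and optimization for ontological databases. *ACM TODS* 39(3), 2014.
10. J. Hubička, J. Nešetřil. Universal structures with forbidden homomorphisms. In *Logic Without Borders*, De Gruyter, 2015.
11. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63(4), 2001.
12. V. Kolmogorov, A. Krokhin, M. Rolínek. The complexity of general-valued CSPs. *SIAM J. Computing* 46(3), 2017.
13. V. Kolmogorov, S. Živný. The complexity of conservative valued CSPs. *J. ACM* 60(2), 2013.
14. M. Krentel. The complexity of optimization problems. *JCSS* 36(3), 1988.
15. E. Livshits, B. Kimelfeld, S. Roy. Computing optimal repairs for functional dependencies. *ACM TODS* 45(1), 2020.
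16. A. Lopatenko, L. Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. *ICDT*, 2007. arXiv:cs/0604002.
17. N. Makhija, W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. *Proc. ACM Management of Data* 1(4), 2023.
18. S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae* 15, 1974.

## Appendix: Proofs

**Proof of Lemma 1.** (a) Matches of $J$ and of its complement that agree on the boundary combine into a match of $\varphi$. Conversely, every match of $\varphi$ splits in this way. Recall that each $E\cup\{t\}$ is consistent.

(b) Reflexivity is immediate. Passing to opposite ports reverses the inclusion $J\subseteq J'$ and leaves the difference unchanged, which gives the equivalence.

For transitivity, let $(\varphi,J,\theta)\vdash(\varphi,J',\theta')\vdash(\varphi,J'',\theta'')$. The first step constrains only variables of $J'$, and the second only variables that occur outside $J'$. A variable constrained by both lies on the boundary of $J'$, where both steps agree with $\theta'$. So the two assignments combine.

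(c) By the same argument, a match of $J$ combines with a step from $J$ to $J'$. Hence $\Pi(t)$ is closed. Conversely, restrict a match witnessing $\sigma\in\Pi(t)$ to its soft atom. This gives a port $\pi\in\Pi(t)$ over $\operatorname{supp}(t)$ with $\pi\vdash\sigma$. □

**Proof of Proposition 1.** In an instance realizing a position, keep the soft tuple and one match for each member of $\Phi\cup\Gamma$. The smaller instance realizes the same position, and its size has a computable bound. There are finitely many such instances up to symmetries fixing $S$. So the positions with a given $S$ can be listed.

Let $Y$ contain $6k$ values from each interval. Consider a closed walk $p_0,\dots,p_\ell=p_0$ with value sets $S_i$. After applying a symmetry, $S_0\subseteq Y$. Suppose that $S_0,\dots,S_i\subseteq Y$. Some symmetry fixes $S_0\cup S_i$ pointwise and sends $S_{i+1}$ into $Y$. Apply it to $p_{i+1},\dots,p_\ell$. It fixes $p_i$ and $p_\ell$, so the result is again a closed walk of length $\ell$.

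Hence $\Sigma$ is balanced iff the finite graph of positions with $S\subseteq Y$ is bipartite. □

**Proof of Lemma 2.** (a) There are polynomially many bags, and a bounded number of ports over each. Every trace is some $\Pi(t)$ or the closure of a set of ports over a bag. So there are polynomially many traces. Testing $\vdash$ amounts to evaluating a fixed conjunctive query, and saturation produces all traces in polynomial time. Each bag has a bounded number of labels.

(b) Write $X=\bigcup_j\Gamma_j|S$. Then $\operatorname{cl}(X)=\bigcup_j\operatorname{cl}(\Gamma_j|S)$ is a union of traces. Traces are closed, so $\operatorname{cl}(\Gamma_j|S)\subseteq\Gamma_j$, and thus $\operatorname{cl}(X)|S=X$.

Suppose that $\pi\vdash\sigma$ and $\pi'\vdash\bar\sigma$ with $\pi,\pi'\in X$. Then $\pi'\vdash\bar\sigma\vdash\bar\pi$, so $\bar\pi\in X$, a contradiction. Hence $\operatorname{cl}(X)$ is conflict-free.

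(c) By induction on the construction of $\Gamma$, we find $E'\supseteq E$, a tuple $t'$ with $\Pi(t')|V=\Gamma$ relative to $E'$, and a map $h$ on values. The map fixes $V\cup K$ and sends $E'\cup\{t'\}$ into $E\cup\{t\}$ for some soft $t\in D$. It sends each tuple to a symmetric copy of that tuple. Since comparisons are local, such a map preserves matches. It therefore guarantees consistency and equality of the profiles on $V$.

For $\Gamma=\Pi(t)$, take $E$, $t$ and the identity. For the step to $\operatorname{cl}(\Gamma|T)$, choose a symmetry $g$ that fixes $T$ pointwise and sends all other non-constant values of $E'\cup\{t'\}$ outside $V$. Take the fixed part $E\cup g(E')$ and the soft tuple $g(t')$. The new map is the identity on $V\cup K$ and $h\circ g^{-1}$ on the copy.

The tuple $g(t')$ has all ports of $\Gamma|T$, and hence all of $\operatorname{cl}(\Gamma|T)$. Conversely, consider a match witnessing a port $\sigma$ of $g(t')$ over $V$. Let $J$ consist of the atoms sent into $g(E')\cup\{g(t')\}$. The other atoms of $\sigma$ are sent into $E$. Every boundary value of $J$ lies both in the copy and in $V\cup K$, hence in $T\cup K$. So $J$ gives a port $\pi\in\Gamma|T$ with $\pi\vdash\sigma$. □

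**Proof of Lemma 3.** Fix a proper colouring $\chi$ of the positions with colours $0$ and $1$. Let $\Phi$ be the profile of $E$ on $V$. Take states $A,B$, a trace $\Gamma\subseteq A$, and $S\subseteq V$ with $|S|\le2k$. By Lemma 2(c),
$$p(S,\Gamma,A,B)=(S,\ \Phi|S,\ \Gamma|S,\ A|S,\ B|S)$$
is a position.

*Colouring ports.* Let $\pi\in A$ and $\bar\pi\in B$, and put $T=\operatorname{supp}(\pi)$. Consider all positions $p(S,\Gamma,A',B')$ with $T\subseteq S$, $\pi\in\Gamma$, $A'|T=A|T$ and $B'|T=B|T$. There is at least one, since $A$ is a union of traces. Choose a trace $\Delta\subseteq B$ containing $\bar\pi$. All these positions are adjacent to $p(T,\Delta,B,A)$, so they have the same colour. Call it $c(\pi;A,B)$. It has three properties.

1. $c(\pi;A,B)$ depends only on $\pi$, $A|T$ and $B|T$. This holds by definition.
2. $c(\bar\pi;B,A)\neq c(\pi;A,B)$. Indeed, the former is the colour of $p(T,\Delta,B,A)$.
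3. If $\pi,\sigma$ lie in one trace $\Gamma\subseteq A$ and $\bar\pi,\bar\sigma\in B$, then $c(\pi;A,B)=c(\sigma;A,B)$. Indeed, both equal the colour of $p(\operatorname{supp}(\pi)\cup\operatorname{supp}(\sigma),\Gamma,A,B)$.

*The operations.* Call a port *contested* for $A,B$ if both it and its opposite lie in $A\cup B$. As states are conflict-free, a contested port lies in exactly one of $A,B$, and its opposite lies in the other. Its colour is $c(\pi;A,B)$ if $\pi\in A$, and $c(\pi;B,A)$ if $\pi\in B$.

Let $f_i(A,B)$ be the union of those traces that are contained in $A$ or in $B$ and all of whose contested ports have colour $i$. This definition is symmetric in $A$ and $B$. By property 2 the union is conflict-free, so it is a state. Property 3 gives the first part of (b). A trace contained in both $A$ and $B$ has no contested port, which gives the second part.

*Locality.* Let $\pi\in f_i(A,B)$ and $T=\operatorname{supp}(\pi)$. Suppose that $A'|T=A|T$ and $B'|T=B|T$. For (a) it suffices to show that $\pi\in f_i(A',B')$.

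Without loss of generality, $\pi$ lies in a trace $\Gamma\subseteq A$ whose contested ports have colour $i$. The trace $\Gamma'=\operatorname{cl}(\Gamma|T)$ contains $\pi$. It is contained in $A'$, because states are closed.

Let $\sigma\in\Gamma'$ be contested for $A',B'$, so that $\bar\sigma\in B'$. Choose $\tau\in\Gamma|T$ with $\tau\vdash\sigma$. Then $\bar\sigma\vdash\bar\tau$, so $\bar\tau\in B'|T=B|T$. Thus $\tau$ is contested for both pairs of states. By properties 3 and 1,
$$c(\sigma;A',B')=c(\tau;A',B')=c(\tau;A,B)=i.$$
Hence $\Gamma'\subseteq f_i(A',B')$. □

**Proof of Proposition 2.** A valued constraint satisfaction instance asks to minimize a sum of cost functions, with values in $\mathbb Q\cup\{\infty\}$, over variables with a finite domain. Its *basic relaxation* chooses a distribution for each variable and a joint distribution for each summand, with matching marginals, and minimizes the expected cost. We use the following result.

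> **Theorem [12].** Suppose that there are commutative binary operations $f_0,f_1$ on the domain such that every cost function $\psi$ satisfies
> $$\psi(f_0(\bar a,\bar b))+\psi(f_1(\bar a,\bar b))\le\psi(\bar a)+\psi(\bar b),$$
> where the operations act coordinatewise. Suppose also that every value of every variable occurs in some assignment of finite cost. Then the basic relaxation has the same optimum as the instance.

This is a special case of the main technical theorem of [12], which concerns $(1,\infty)$-minimal instances of languages with a cyclic fractional polymorphism.

Take the finite set of states as the domain, with one variable $x_S$ for each bag $S$. For $T\subset S$, charge $\infty$ unless $x_S|T=x_T|T$. For each soft tuple $t$, charge $w(t)$ unless $\Pi(t)\subseteq x_{\operatorname{supp}(t)}$. This instance is used only in the proof, so its size does not matter.

Let $\delta$ be the weight deleted by a repair $E\cup I$. Giving every variable the state $\bigcup_{t\in I}\Pi(t)$ costs at most $\delta$. Restricting this state to the bags also gives a solution of $\mathrm{LP}(D)$ of cost at most $\delta$.

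Conversely, consider an assignment of finite cost, and suppose that two uncharged tuples $s,t$ conflict. Let $S$ be the bag of non-constant values of the violation. It contains both supports. By the constraints and Lemma 1(c), $x_S$ contains both $\Pi(s)$ and $\Pi(t)$. This is impossible, since $x_S$ is conflict-free. So the uncharged tuples are independent, and the optimum of the instance is $\delta$.

The required inequalities hold by Lemma 3(a) for the binary cost functions and by Lemma 3(b) for the unary ones. Every constant assignment has finite cost, so the second hypothesis holds too. The basic relaxation therefore has optimum $\delta$.

Finally, take any solution of $\mathrm{LP}(D)$. For $X$ drawn from $\mu_S$, give $x_S$ the distribution of $\operatorname{cl}(X)$, and give $(x_S,x_T)$ the distribution of $(\operatorname{cl}(X),\operatorname{cl}(X|T))$. By Lemmas 2(b) and 1(c), this is a solution of the basic relaxation with the same cost. So that cost is at least $\delta$. □

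**Proof of Lemma 4.** Fix a closed walk of positions $p_i=(S_i,\Phi_i,\Gamma_i,A_i,B_i)$, $i\in\mathbb Z_\ell$, of odd length $\ell$. No position is adjacent to itself, so $\ell\geq3$. Let $E_i\cup\{t_i\}$ realize $p_i$. Let $T_i$ be the support of a port witnessing that $p_i$ and $p_{i+1}$ are adjacent, and put $Z=\bigcap_iT_i$.

All profiles $\Phi_i|Z$ are equal. Each step of the walk exchanges $A_i|Z$ and $B_i|Z$, and $\ell$ is odd. Hence all the sets $A_i|Z$ and $B_i|Z$ equal one conflict-free set $C$.

Let $q$ be the largest number of atoms in a denial, and put $\rho=2\ell q$.

*Step 1: gluing.* Orient the edges of $F$. Build a graph $G$ by replacing each edge with a path, its *corridor*, of length $10\rho$ or $10\rho+\ell$. The choice is made in Step 4. Attach additional paths of length $3\rho$, oriented outwards, so that every vertex of $F$ has degree $3$ in $G$.

Label the vertices of $F$ by $0$, and let the labels increase by one modulo $\ell$ along each oriented path. An edge between labels $i$ and $i+1$ has *glue set* $T_i$. Distances below are measured in $G$.

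At each node $x$ of label $i$ we place a renamed copy of $p_i$ and of $E_i\cup\{t_i\}$. The values of $Z\cup K$ keep their names. For any other value $a$, consider the spanning subgraph of $G$ formed by the edges whose glue set contains $a$. In each of its components, $a$ receives a different new name from the same interval. Different values receive different names. Write $E_x,t_x,\Gamma_x,A_x,B_x$ for the copies, and rename the glue sets likewise.

Some $T_i$ omits $a$, so these components are trees of diameter less than $2\ell$. Consequently:

> (∗) If a value outside $Z\cup K$ occurs at two nodes, they are at distance less than $2\ell$, and the value lies in the glue set of every edge on the shortest path between them.

Let $E=\bigcup_xE_x$. Define a graph $H$ on the nodes of $G$ by joining $x$ and $y$ when $E\cup\{t_x,t_y\}$ violates $\Sigma$. Neighbours in $G$ have opposite ports, so $G\subseteq H$.

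*Step 2: the conflicts.* We claim that every $E\cup\{t_x\}$ is consistent, and that every edge $xy$ of $H$ spans an odd distance less than $\rho$. We also claim that such an edge is witnessed by the copies on the shortest path from $x$ to $y$ alone.

Take a match of a denial in $E\cup\{t_x,t_y\}$. Place each atom at a node whose copy contains its image, placing the soft atoms at $x$ or $y$. Link two atoms if they share a variable whose value is outside $Z\cup K$, and call the connected components *clusters*. By (∗), the nodes of a cluster are at pairwise distance less than $\rho$. They therefore span a subtree of $G$.

Let $u$ be a leaf of this subtree that carries only fixed atoms of the cluster, and let $u'$ be its neighbour in the subtree. By (∗), every variable that these atoms share with other atoms has its value in $K$ or in the glue set of $uu'$. The profiles at $u$ and $u'$ agree on this glue set. So the atoms can be matched in $E_{u'}$ instead, without changing any shared variable. We call this *folding* the leaf.

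A cluster without soft atoms folds to a single node. It is then a true piece over $Z$, so it can be moved to $x$. If all soft atoms are at $x$, everything folds to $x$, contradicting the consistency of $E_x\cup\{t_x\}$. This proves the first claim.

Suppose that the soft atoms at $x$ and $y$ lie in different clusters. These clusters fold to $x$ and to $y$. We obtain a port $\pi$ over $Z$ with $\pi\in\Gamma_x$ and $\bar\pi\in\Gamma_y$. Both lie in $C$, a contradiction.

So the soft atoms lie in one cluster. All atoms then fold onto the shortest path $x=x_0,\dots,x_j=y$, and $j<\rho$. For $i<j$, let $\pi_i$ be the port formed by the atoms at $x_0,\dots,x_i$. By (∗), it is over the glue set of $x_ix_{i+1}$.

We have $\pi_0\in\Gamma_{x_0}\subseteq A_{x_0}$, so $\pi_0\in B_{x_1}$ by adjacency. If $j>1$, the atoms at $x_1$ show that $\pi_0\vdash\pi_1$, so $\pi_1\in B_{x_1}$, and hence $\pi_1\in A_{x_2}$. Continuing in this way, $\pi_{j-1}\in A_y$ if $j$ is even. But $\bar\pi_{j-1}\in\Gamma_y\subseteq A_y$. So $j$ is odd, and the claims are proved.

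*Step 3: an induced claw at each vertex.* For a vertex $v$ of $F$, let $N_v$ be the ball of radius $3\rho$ around $v$. It consists of three legs, with tips $e_1,e_2,e_3$. By Step 2, $H[N_v]$ is bipartite and depends only on the labels in $N_v$. In particular, it does not depend on the corridor lengths.

Let $Y$ be a shortest $H$-path from $e_1$ to $e_2$ among those that are subsequences of the $G$-path from $e_1$ through $v$ to $e_2$. It is chordless. Its steps span distances less than $\rho$, so it contains a node of the first leg (possibly $v$) at distance less than $\rho$ from $v$.

Walk in $G$ from $e_3$ through $v$ towards $e_1$, and let $z$ be the first node with an $H$-neighbour on $Y$. It is met before any node of $Y$. Its distance from $v$ is less than $\rho$: either it lies on the third leg and has a neighbour on $Y$, or it precedes the node just found. Let $Y'$ be a shortest $H$-path from $e_3$ to $z$ using only the nodes walked so far. Only its last node has neighbours on $Y$.

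If $z$ has exactly one neighbour on $Y$, let $c_v$ be that neighbour. Otherwise its first and last neighbours on $Y$ are non-adjacent, because $H[N_v]$ is bipartite. In that case delete the part of $Y$ strictly between them, and put $c_v=z$.

In both cases we obtain an induced subdivided claw with centre $c_v$ and three arms ending in $e_1,e_2,e_3$. The centre is at distance less than $2\rho$ from $v$. So is every node of an arm that lies outside that arm's own leg.

*Step 4: joining the claws.* For an edge $uv$ of $F$, take the two arms that end in its corridor, together with the corridor nodes outside $N_u\cup N_v$. These nodes induce a connected subgraph of $H$. Let $Y_{uv}$ be a shortest path from $c_u$ to $c_v$ in it.

Each step of this path spans an odd distance in the tree formed by $N_u$, the corridor and $N_v$. So its length is congruent modulo $2$ to
$$\operatorname{dist}(c_u,u)+(\text{length of the corridor})+\operatorname{dist}(v,c_v).$$
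The two available corridor lengths have different parities. Choose the one that makes this sum odd. The path $Y_{uv}$ has more than three edges, since its ends are more than $6\rho$ apart.

Suppose that nodes of two different paths are equal or adjacent in $H$. If both were at distance at least $2\rho$ from all vertices of $F$, they would lie in different corridors and be too far apart. So both lie in some $N_v$, on different arms of its induced claw. Then one of them is $c_v$, which is an end of both paths. Since each path is chordless, the union of the paths is an induced even subdivision of $F$ in $H$.

The required instance consists of $E$ and the tuples $t_x$ for the nodes $x$ of this subdivision. These tuples are distinct: equal tuples would have equal neighbourhoods, and no two vertices of the subdivision do. The construction takes polynomial time and produces $O(|F|)$ tuples.

For a prescribed vertex $v$ of degree $1$, orient its edge outwards. Then $N_v$ is always the same labelled ball, and we always choose the same claw in it. So $t_{c_v}$ is a symmetric copy of a tuple $t^*$ that depends only on $\Sigma$. Applying a symmetry to the instance makes it equal to $t^*$. □

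**Proof of Proposition 3.** Write $\alpha(F)$ for the maximum weight of an independent set of $F$. A vertex $v$ belongs to all optimal independent sets iff $\alpha(F-v)<\alpha(F)$. With unit weights, deciding this is $P^{NP(\log n)}$-hard [16].

With binary weights it is $P^{NP}$-hard. By [14], it is $P^{NP}$-hard to decide whether a CNF formula in $x_1,\dots,x_n$ is satisfiable with $x_n=1$ in its lexicographically greatest model. Add a new first variable $x_0$, add $\neg x_0$ to every clause, and add the clause $x_0\vee\neg x_n$. The new formula is satisfiable and has the same answer.

Form a graph with an edge between $x_i$ and $\neg x_i$ for each $i$, and a clique of literal occurrences for each clause. Join each occurrence to the vertex of the complementary literal. Give all vertices weight $2^{n+1}$, with an additional $2^{n-i}$ on $x_i$. An optimal independent set meets every variable edge and every clause clique, and selects the greatest model. So the answer is yes iff $x_n$ belongs to all optimal sets.

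Now let $F$ and $v$ be given, and let $M$ be the largest weight. Transform $F$ as follows.

1. Attach a path $v,y,z$, with weight $M$ on $y$ and $z$. The new graph $F'$ satisfies $\alpha(F')=\alpha(F)+M$ and $\alpha(F'-z)=\alpha(F-v)+M$.
2. Delete isolated vertices. While some vertex $x$ has degree above $3$, replace it by a path $x',u,x''$ of three vertices of weight $w(x)$. Give two of its neighbours to $x'$ and the others to $x''$. This path can contribute $2w(x)$ if no neighbour of $x$ is chosen, and $w(x)$ otherwise. So both optima increase by $w(x)$.
3. Apply Lemma 4 with prescribed vertex $z$, and give the subdivision vertices weight $M$. A path with $2j$ inner vertices contributes $jM$, unless both its ends are chosen. In that case it contributes $M$ less, and dropping one end is at least as good. So both optima increase by $jM$.

Thus $v$ lies in all optimal independent sets of $F$ iff $t^*$ lies in all repairs. Moreover, $\alpha(F)$ can be recovered from the weight of a repair. Unit weights remain unit weights, and the number of tuples is linear in the number of vertices and edges of $F$. □

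**Proof of Theorem 1.** Decidability is Proposition 1, and the lower bounds are Proposition 3.

Let $Q$ be a ground query. There is a bounded number of truth assignments to its soft atoms. For each assignment that falsifies $Q$, check that the true atoms form an independent subset of $D$. If they do, delete all soft atoms of $Q$ and all neighbours of the true ones, compute the optimal weight of the remainder, and add the weight of the true atoms. The query fails in some repair iff one of these numbers equals the optimal weight of $D$.

So CQA reduces to a bounded number of optimum computations. Binary search performs them with logarithmically many NP queries for unit weights, and with polynomially many for binary weights. If $\Sigma$ is balanced, they take polynomial time by Lemma 2(a) and Proposition 2. A repair is then found by deleting, one at a time, each soft tuple whose deletion leaves the optimal weight unchanged. □

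**Proof of Theorem 2.** Without fixed atoms, profiles are trivial, $\vdash$ is equality, and $\Pi(t)$ depends on $t$ alone.

Suppose that $\Sigma$ is unbalanced. Apply the construction of Lemma 4 to a triangle. The result is a chordless odd cycle. By (∗), the non-constant values common to all its tuples lie in $Z$. All ports over $Z$ of these tuples lie in the conflict-free set $C$. So the cycle is free.

Conversely, let $t_0,\dots,t_{\ell-1}$ be a free odd cycle. Put $S_i=\operatorname{supp}(t_i)$ and $Z=\bigcap_iS_i$. Define sets $A_i,B_i$ by treating every $j$ and every $\pi\in\Pi(t_j)$ as follows.

- If $\pi$ is over $Z$, put it into all $A_i$ and all $B_i$.
- Otherwise, take the maximal arc around $j$ of indices $i$ with $\operatorname{supp}(\pi)\subseteq S_i$. This arc omits at least one index. For $i$ in the arc, put $\pi$ into $A_i$ if $i$ is at even distance from $j$ along the arc, and into $B_i$ otherwise.

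Then $\Pi(t_i)\subseteq A_i$. On $S_i\cap S_{i+1}$, the set $A_i$ agrees with $B_{i+1}$, and $B_i$ agrees with $A_{i+1}$.

Suppose that one of these sets contains opposite ports, coming from $t_j$ and $t_{j'}$. They are not over $Z$, since the cycle is free. So $j$ and $j'$ lie in the same arc, at even distance along it. But $t_j$ and $t_{j'}$ conflict, so they are consecutive on the chordless cycle. As the arc omits an index, they are also consecutive on the arc, a contradiction.

Thus all $A_i$ and $B_i$ are conflict-free. Together with $S_i$ and $\Gamma_i=\Pi(t_i)$, they form an odd closed walk of positions. □

**Proof of Corollary 3.** The balanced case follows from Theorem 1.

Under the Exponential Time Hypothesis, $\alpha(F)$ cannot be computed in time $2^{o(N)}$ for unweighted graphs with $N$ vertices and edges in total [11]. Deleting the vertices one at a time computes $\alpha(F)$ from at most $N$ tests of the form $\alpha(F'-v)<\alpha(F')$. By the proof of Proposition 3, each test is a CQA instance for $t^*$ with $O(N)$ tuples. That instance arises from its consistent fixed part by $O(N)$ insertions. An algorithm running in time $2^{o(m)}n^{O(1)}$ would therefore compute $\alpha(F)$ in time $2^{o(N)}$. □
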